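# A SUBEXPONENTIAL METHOD FOR THE GENERALIZED TRUST-REGION SUBPROBLEM WITH RANDOMLY ORIENTED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a quadratic function over the unit ball subject to $k$ further constraints, each bounded by a sphere or a hyperplane. The data are arbitrary, and only the direction of each of the $k$ inequalities is chosen by a fair coin. We give a randomized algorithm that uses $2^{O(\sqrt k/(\delta\epsilon^5))}$ times polynomially many real-number operations. The probability that the problem is feasible and the algorithm returns no $\epsilon$-optimal solution is at most $\delta$. Such a solution satisfies the linear constraints exactly, while the spherical constraints and the normalized objective have tolerance $\epsilon$. The algorithm does not certify optimality. Under Gap-ETH, no $2^{o(k)}$ algorithm achieves this accuracy for every orientation when $\epsilon$ is a small constant. We also give instances on which the SOCP based branch-and-bound method of Zhou, Lu, Tian and Tang needs $2^{\Omega(k)}$ nodes for 99% of the orientations.

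## 1. Introduction

This paper concerns the problems

$$
\begin{aligned}
V_\sigma=\min\quad & f(x)=x^TQx+q^Tx,\\
\text{s.t.}\quad & \|x\|\le 1,\\
& \sigma_i g_i(x)\le 0,\quad i=1,\dots,k,
\end{aligned}\tag{GTRS$_\sigma$}
$$

where $x\in\mathbb R^n$, $k\ge1$, $g_i(x)=\chi_i\|x\|^2+a_i^Tx+b_i$ and $\chi_i\in\{0,1\}$. We call $\sigma\in\{-1,1\}^k$ the *orientation*. A constraint with $\chi_i=0$ is linear. One with $\chi_i=1$ keeps $x$ inside or outside a ball. Every instance of the generalized trust-region subproblem in [23] with at least one ball constraint takes this form after translation and scaling. We normalize the objective so that $\|Q\|+\|q\|\le1$.

The problem is polynomially solvable for fixed $k$. The algorithms of Bienstock and Michalka [6], Hsia and Sheu [15], and Beck and Pan [5] use the fact that a trust-region subproblem has at most one local non-global minimizer [16]. They may visit $2^{\Omega(k)}$ faces. Zhou, Lu, Tian and Tang [23] use a second-order cone programming (SOCP) relaxation that is as tight as the standard semidefinite relaxation. Their branch-and-bound method works well in experiments, but its proved iteration bound is exponential in $n$. In the worst case, even finding a local minimizer of a quadratic program is NP-hard [3].

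Existing average-case results make the numerical data random. Burer and Ye [8] and Wang and Kılınç-Karzan [22] prove exactness of semidefinite relaxations for random problems with few constraints. Chen [9] studies random standard quadratic programs. Montanari and Richard [18] optimize a Gaussian quadratic form asymptotically on the nonnegative part of the sphere.

For linear programming, much less randomness suffices. Haimovich [13], Adler and Megiddo [2], and Adler, Karp and Shamir [1] keep the data fixed and generic and randomize only the directions of the inequalities. This model is natural for (GTRS$_\sigma$), since reversing a ball constraint gives another constraint of the same class. Random signs also occur in the source localization experiment of [23], although there they affect the objective too. We ask whether random orientation alone makes *global* optimization easier.

### 1.1. Solving (GTRS$_\sigma$) by reversing constraints

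We use the accuracy delivered by the algorithm of [23].

**Definition 1.1.** A point $x$ is *$\epsilon$-feasible* if it satisfies the linear constraints exactly, $\|x\|^2\le1+\epsilon$, and $\sigma_ig_i(x)\le\epsilon$ whenever $\chi_i=1$. It is *$\epsilon$-optimal* if also $f(x)\le V_\sigma+\epsilon$.

The input is rational. An *operation* is an arithmetic operation or comparison on real numbers, a random draw, or the extraction of a real root of a univariate polynomial.

**Theorem 1.2.** *Fix any $Q,q,g_1,\dots,g_k$ as above and $\epsilon,\delta\in(0,1)$. There is a randomized algorithm using*

$$
2^{O(\sqrt k/(\delta\epsilon^5))}\cdot\operatorname{poly}(\text{input size})
$$

*operations such that, for uniformly distributed $\sigma$,*

$$
\Pr\big[(\mathrm{GTRS}_\sigma)\text{ is feasible and no }\epsilon\text{-optimal solution is returned}\big]\le\delta .
$$

For example, $\epsilon=\delta=k^{-1/20}$ gives the exponent $O(k^{4/5})$. No assumption is made on the spectrum of $Q$, on general position, or on the conditioning of the constraints.

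The probability is taken over all $2^k$ orientations and the coins of the algorithm. If a fraction $\pi$ of the orientations is feasible, the conditional failure probability is at most $\delta/\pi$. The theorem therefore says little when almost all orientations are infeasible. We have $\pi=1$, for instance, whenever the boundaries share a point of the ball, as they do in the hard instances of Section 4.

The method starts from a solved problem with a different orientation. It picks a random set of constraints to be active, solves the resulting trust-region problem, and reads off the orientation for which that solution is locally optimal. It then reverses the constraints one at a time until it reaches $\sigma$, running a local descent after each change. We prove that, on average, only $O(\sqrt k)$ of the $k$ reversals can push a local minimum across a randomly chosen level. Each such obstruction costs a factor of two in the success probability.

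### 1.2. Contributions and the outline of the paper

Section 2 reduces the problem to a penalty model on a sphere. Its main result is a bounded monotone potential that controls the movement of all local minima below a fixed level, including non-global ones. Section 3 gives the algorithm and proves Theorem 1.2. Section 4 gives the two exponential lower bounds. Longer proofs are in the Appendix.

Several ingredients are known. The counting in Lemma 2.2 is that of [1, 2, 13], and it resembles McDiarmid's comparison of random orientations with percolation [17]. The bordered matrix in Lemma 2.4 comes from Rendl and Wolkowicz [21]. The factor $\sqrt k$ arises as in the influence bound for monotone functions [7]. Lemma 3.3 is an entropy argument in the spirit of [20]. To our knowledge, the potential, the algorithm and the resulting bound are new.

**Notation.** We write $r_+=\max\{r,0\}$ and $r_-=(-r)_+$, entrywise for vectors. The symbol $\circ$ is the entrywise product, and $\sigma^j$ is $\sigma$ with entry $j$ reversed. Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are in increasing order. The symbols $C_0,C_1$ denote absolute constants.

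## 2. A penalty model on the sphere

Let $N\ge2$. Let $F(u)=(1,u)^T\hat F(1,u)$ with $\|\hat F\|\le1$, and let $\ell^0_1,\dots,\ell^0_K$ be affine functions on $\mathbb R^N$. Consider the system

$$
\|u\|=1,\qquad F(u)\le0,\qquad \sigma_i\ell^0_i(u)\le0,\quad i=1,\dots,K.\tag{S$_\sigma$}
$$

**Theorem 2.1.** *Let $0<\epsilon\le1/10$ and $0<\delta<1$. There is an algorithm using $2^{O(\sqrt K/(\delta\epsilon^4))}\operatorname{poly}(\text{input size})$ operations whose output, if any, satisfies*

$$
\big|\|u\|^2-1\big|\le11\epsilon,\qquad F(u)\le11\epsilon,\qquad \sigma_i\ell_i^0(u)\le0\ \text{ for all }i.\tag{1}
$$

*For uniform $\sigma$, the probability that* (S$_\sigma$) *is solvable and there is no output is at most $\delta$.*

Theorem 1.2 follows by stereographic projection, as shown in the Appendix. We now set up the proof of Theorem 2.1.

Scale each $\ell^0_i$ so that its coefficient vector, including the constant, has norm at most one. By Hoffman's bound [14], we can compute $\Gamma\ge1$ of polynomial bit length such that every nonempty polyhedron $P_\sigma=\{u:\sigma\circ\ell^0(u)\le0\}$ satisfies

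$$
\operatorname{dist}(u,P_\sigma)\le\Gamma\,\|(\sigma\circ\ell^0(u))_+\|.
$$

Let $S$ be the least power of two with $S\ge(6\Gamma/\epsilon)^2$.

Obtain $\ell_i$ from $\ell_i^0$ by adding independent uniform constants of magnitude at most $\sqrt{\epsilon/(KS)}$. Almost surely, every set $A_J=\{u:\ell_i(u)=0,\ i\in J\}$ is empty or has codimension $|J|$. We fix such a perturbation.

Next put $\theta=\epsilon/(2\sqrt N)$ and $R=12/\epsilon$. Draw $\gamma\sim\mathcal N(0,\theta^2I)$ conditioned on $\|\gamma\|\le\epsilon$. Independently, draw $t$ uniformly from $[1,1+\epsilon^2]$. For $0\le s\le S$ and $w\in\mathbb R^K_+$, define

$$
\begin{aligned}
\Phi_0(u)&=F(u)+\gamma^Tu+\epsilon^{-2}(\|u\|^2-t)^2,\\
\Phi_{\sigma,j,s}(u)&=\Phi_0(u)+S\sum_i(\sigma_i\ell_i(u))_+^2+s\,(\sigma_j\ell_j(u))_-^2,\\
\Phi^w(u)&=\Phi_0(u)+\sum_iw_i\ell_i(u)^2 .
\end{aligned}
$$

Write $\Phi_\sigma=\Phi_{\sigma,j,0}$. Raising $s$ from $0$ to $S$ gradually imposes the reverse of constraint $j$.

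If $\Phi_0(u)\le2$, then $\epsilon^{-2}(\|u\|^2-t)^2\le3+\|u\|^2+\epsilon\|u\|$. Hence

$$
\|u\|^2\le1.3,\qquad\big|\|u\|^2-t\big|\le2.2\epsilon,\qquad F(u)+\gamma^Tu\ge-2.5.\tag{2}
$$

Write the quadratic part of $\Phi^w$ as

$$
P^w(u)=F(u)+\gamma^Tu+\sum_iw_i\ell_i(u)^2=u^THu+2h^Tu+h_0 .
$$

With $\mu(u)=2\epsilon^{-2}(\|u\|^2-t)$, we have

$$
\nabla\Phi^w=2\big((H+\mu I)u+h\big),\qquad \nabla^2\Phi^w=2(H+\mu I)+8\epsilon^{-2}uu^T.\tag{3}
$$

Only finitely many vectors $w$ will be used. Almost surely, for each of them, $h$ is not orthogonal to any eigenspace of $H$. Then $H+\mu I$ is nonsingular at every critical point, and $\mu$ solves

$$
\|(H+\mu I)^{-1}h\|^2=t+\epsilon^2\mu/2 .
$$

Thus $\Phi^w$ has at most $2N+1$ critical points, and they can be computed with polynomially many operations.

A point is *stable* for $\Phi^w$ if the gradient vanishes there and the Hessian is positive semidefinite. For $\Phi_{\sigma,j,s}$ we require in addition that no $\ell_i$ vanishes there. Given $j,s$ and $T\subseteq\{1,\dots,K\}$, define $w(T)$ by $w_i=S$ for $i\in T$, $w_j=s$ if $j\notin T$, and $w_i=0$ otherwise.

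**Lemma 2.2.** *Fix $j,s$. For a stable point $u$ of $\Phi_{\sigma,j,s}$, put $T=\{i:\sigma_i\ell_i(u)>0\}$. Then $u$ is stable for $\Phi^{w(T)}$, and the map $(\sigma,u)\mapsto(T,u)$ is injective.*

*Proof.* The two functions agree near $u$. The set $T$ and the signs of the $\ell_i(u)$ determine $\sigma$. ∎

In particular, there are at most $2N+1$ stable points on average over $\sigma$.

For a tolerance $\eta>0$, call $\Phi=\Phi_{\sigma,j,s}$ *regular* if no $\ell_i$ vanishes on $\{u:\Phi(u)\le2,\ \|\nabla\Phi(u)\|\le\eta\}$.

**Lemma 2.3.** *Fix $j,s$ and suppose $12K\eta\le\theta$. Over $\sigma,\gamma,t$, the probability that $\Phi_{\sigma,j,s}$ is not regular is at most $C_0K^2N\sqrt\eta\,\epsilon^{-5}$.*

The next lemma is the main estimate. Doubling $w_j$ raises the value at $u$ by $w_j\ell_j(u)^2$. The lemma charges these increases to a potential whose range does not depend on $N$, $K$ or $S$.

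**Lemma 2.4.** *There is a nondecreasing function $\Psi:\mathbb R_+^K\to[-40R,40R]$, depending on $\gamma$ but not on $t$, with the following property. For each $w$ and $j$, almost surely in $\gamma$,*

$$
\int_1^{1+\epsilon^2}\sum_u w_j\ell_j(u)^2\,dt\ \le\ 300\Big(\Psi(w)-\Psi\big(w-\tfrac12w_je_j\big)\Big),
$$

*where the sum is over the stable points of $\Phi^w$ with $\Phi^w(u)\le1$.*

## 3. A constraint-reversal algorithm

Put $L=12\epsilon^{-2}$, $\zeta=\eta^2/(64L)$ and $\xi=9\zeta$.

**Lemma 3.1.** *There is a procedure* Descent *using $\operatorname{poly}(N,K,\log S,1/\epsilon,1/\eta)$ operations with the following property. If $\Phi=\Phi_{\sigma,j,s}$ is regular and $\Phi(u)\le1$, then* Descent$(\Phi,u)$ *returns a stable point of $\Phi$ with value at most $\Phi(u)+\xi$.*

Let $s_1$ be the largest integer power of two not exceeding $\xi$. Double it repeatedly to obtain $s_1<\dots<s_m=S$. For a pair $(\sigma,j)$, define

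$$
\Theta_0=\Phi_\sigma,\qquad\Theta_l=\Phi_{\sigma,j,s_l}\ \ (1\le l\le m),\qquad\Theta_{m+1}=\Phi_{\sigma^j}.
$$

Note that $\Theta_{m+1}\le\Theta_m$. The procedure Flip$(\sigma,j,u)$ performs $u\leftarrow$ Descent$(\Theta_l,u)$ for $l=1,\dots,m+1$. It aborts if a starting value exceeds $1$ or if Descent fails.

Choose $\eta$ so that $12K\eta\le\theta$ and

$$
(m+2)\Big(C_0K^2N\sqrt\eta\,\epsilon^{-5}+11(2N+1)\xi/\epsilon\Big)\le\frac{\delta}{3K}.\tag{4}
$$

Since $m=O(\log(S/(\epsilon\eta)))$, we can take $1/\eta$ polynomial in $N,K,\log S,1/\epsilon,1/\delta$.

For the analysis only, draw a level $\lambda$ uniformly from $[4\epsilon,5\epsilon]$. Call $(\sigma,j)$ *blocked* if some $\Theta_l$ is not regular, or if some stable point $u$ of some $\Theta_l$ with $l\le m$ satisfies

$$
\Theta_l(u)\le\lambda<\Theta_{l+1}(u)+\xi.\tag{5}
$$

Suppose $(\sigma,j)$ is not blocked. By Lemma 3.1 and induction on $l$, Flip takes *every* stable point of $\Phi_\sigma$ with value at most $\lambda$ to a stable point of $\Phi_{\sigma^j}$ with value at most $\lambda$.

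**Lemma 3.2.** *Over $\sigma,\gamma,t,\lambda$, we have $\sum_{j=1}^K\Pr[(\sigma,j)\text{ is blocked}]\le C_1\sqrt K/\epsilon^4$.*

*Proof.* Fix $j$. A stable point $u$ satisfies (5) with probability at most

$$
\big((\Theta_{l+1}(u)-\Theta_l(u))_++\xi\big)/\epsilon
$$

over $\lambda$, and only points with $\Theta_l(u)\le1$ matter.

For $l=0$ the increment is at most $s_1\ell_j(u)^2\le10\xi$. For $l=m$ it is nonpositive. By Lemmas 2.2 and 2.3 and (4), these increments, all the terms $\xi$, and the failures of regularity together contribute at most $\delta/(3K)$.

For $1\le l<m$, let $T$ be as in Lemma 2.2. The increment is $s_l\ell_j(u)^2$ if $j\notin T$, and zero otherwise. Use Lemma 2.2 to replace the average over $\sigma$ by an average over uniform $T$. Then average over $t$ by Lemma 2.4. The sum over $l$ telescopes, and monotonicity of $\Psi$ gives

$$
\Pr[(\sigma,j)\text{ is blocked}]\le\frac{\delta}{3K}+\frac{300}{\epsilon^3}\,\mathbb E\Big[\Psi(S\mathbf 1_{T\cup\{j\}})-\Psi(S\mathbf 1_{T\setminus\{j\}})\Big].
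$$

Let $r_j=1$ for $j\in T$ and $r_j=-1$ otherwise. The expectations on the right sum to

$$
2\,\mathbb E\Big[\Psi(S\mathbf 1_T)\sum_jr_j\Big]\le80R\sqrt K .
$$

Substituting $R=12/\epsilon$ completes the proof. ∎

A random path may still meet a blocked pair with probability close to one. The following lemma bounds from below the probability that it avoids all of them.

**Lemma 3.3.** *Let $\mathcal B$ be a set of edges of the cube $\{-1,1\}^K$. Let $\mathcal R(\sigma)$ consist of those $\tau$ for which the path from $\sigma$ to $\tau$ that changes the differing coordinates in increasing order avoids $\mathcal B$. For uniform $\sigma$,*

$$
\mathbb E\log_2\frac{2^K}{|\mathcal R(\sigma)|}\le\sum_{j=1}^K\Pr\big[\{\sigma,\sigma^j\}\in\mathcal B\big].
$$

*Proof.* Start at $\sigma$ and process $j=1,\dots,K$. If the current edge in direction $j$ lies in $\mathcal B$, stay. Otherwise cross it with probability $1/2$.

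Each step has a symmetric transition matrix, so the current vertex remains uniform. The expected number of forced stays is therefore the right-hand side.

Given $\sigma$, the endpoint lies in $\mathcal R(\sigma)$ and determines the path. Its entropy is $K$ minus the conditional expected number of forced stays. This entropy is at most $\log_2|\mathcal R(\sigma)|$. Averaging over $\sigma$ proves the claim. ∎

---

**Algorithm 1. Constraint reversal for (S$_\sigma$)**

1. Draw the perturbed constraints, $\gamma$ and $t$. Put $B=6C_1\sqrt K/(\delta\epsilon^4)$.
2. Repeat Steps 3–6 at most $\lceil(2N+1)2^B\ln(3/\delta)\rceil$ times.
3. Draw $T\subseteq\{1,\dots,K\}$ uniformly. Compute the stable points of $\Phi^{S\mathbf 1_T}$ at which no $\ell_i$ vanishes. Perform Steps 4–6 for each such point $u$.
4. Set $\tau_i=\operatorname{sign}\ell_i(u)$ for $i\in T$, and $\tau_i=-\operatorname{sign}\ell_i(u)$ otherwise.
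5. For $j=K,\dots,1$ with $\tau_j\ne\sigma_j$, set $u\leftarrow$ Flip$(\tau,j,u)$ and $\tau\leftarrow\tau^j$. Discard the point if Flip aborts.
6. If $\Phi_\sigma(u)\le5\epsilon$ and $P_\sigma\ne\emptyset$, round $u$ to a rational point within distance $\epsilon/4$. Return the projection of that point onto $P_\sigma$.

---

*Proof of Theorem 2.1.* Each repetition uses polynomially many operations. The final projection is a rational convex quadratic program, which is polynomially solvable.

In Step 6, (2) gives $|\|u\|^2-1|\le3\epsilon$, $F(u)\le7\epsilon$ and $S\|(\sigma\circ\ell(u))_+\|^2\le3$. Thus $\|(\sigma\circ\ell^0(u))_+\|\le3/\sqrt S$, and $\operatorname{dist}(u,P_\sigma)\le\epsilon/2$. The output is within $\epsilon$ of $u$, so it satisfies (1).

Let $\mathcal B$ contain the edges that are blocked in either direction. This set does not depend on the target orientation. By Lemmas 3.2 and 3.3 and Markov's inequality, $|\mathcal R(\sigma)|\ge2^{K-B}$ except with probability $\delta/3$. By Lemma 2.3 and (4), $\Phi_\sigma$ is regular except with probability $\delta/3$. Assume both events hold and that $u^\circ$ solves (S$_\sigma$).

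We have $\Phi_\sigma(u^\circ)\le\epsilon+\epsilon^2+\epsilon\le3\epsilon$. By Lemma 3.1, $\Phi_\sigma$ has a stable point with value at most $3\epsilon+\xi\le\lambda$. Following unblocked edges shows that $\Phi_\tau$ has such a point for every $\tau\in\mathcal R(\sigma)$.

By Lemma 2.2, these points correspond to distinct pairs $(T,u)$, and each $T$ occurs in at most $2N+1$ pairs. Step 3 therefore finds one with probability at least $2^{-B}/(2N+1)$. Step 5 then traverses the unblocked path backwards and ends with $\Phi_\sigma(u)\le\lambda\le5\epsilon$. All repetitions fail with probability at most $\delta/3$. ∎

## 4. Two lower bounds

In this section $k=n$ and the constraints are $\sigma_ix_i\ge0$, so every orientation is feasible.

Gap-ETH [10] asserts that, for some $c>0$, no randomized $2^{o(p)}$-time algorithm distinguishes satisfiable 3-CNF formulas with $p$ variables and $O(p)$ clauses from those in which every assignment violates a fraction $c$ of the clauses.

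**Proposition 1.** *Under Gap-ETH, there is a constant $\epsilon>0$ such that no randomized $2^{o(k)}$-time algorithm finds $\epsilon$-optimal solutions for all such instances with $\sigma=(1,\dots,1)$.*

Random orientation does not by itself make branch-and-bound efficient. The algorithm of [23] works in eigenvector coordinates $y$ of $Q$ and starts from the smallest box containing the feasible set. It bisects one edge at a time. On a box $[l,u]$, it replaces $y_j^2$ by a variable $t_j$ with

$$
y_j^2\le t_j\le(l_j+u_j)y_j-l_ju_j .
$$

**Proposition 2.** *There is $c>0$ such that, for all large $n$, some instance with $q=0$ and $\|Q\|\le1$ has the following property. For at least 99% of the orientations, the algorithm of [23] with $\epsilon\le1/4$ creates at least $2^{cn}$ nodes, whatever rule selects the edge.*

Algorithm 1 supplies no lower bound on $V_\sigma$, and this appears unavoidable. Bandeira, Kunisky and Wein [4] conjecture that, for a Gaussian quadratic form on the orthant, no subexponential algorithm certifies a bound better than the spectral one by a constant. Their distribution is invariant under changes of signs.

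## 5. Conclusion

For fixed accuracy and failure probability, random orientation of the constraints gives a $2^{O(\sqrt k)}$ bound for every objective and every arrangement of spheres and hyperplanes. The bound is theoretical: its constants are large, and we report no computations. We have not obtained polynomial time, exact optimality, or a guarantee conditioned on feasibility when feasibility is exponentially rare. These remain open for arbitrary data.

## Appendix

### Proof of Theorem 1.2

Let $N=n+1$ and $K=k+1$. For $u=(u',u_N)$ with $u_N\le0$, put

$$
x=\frac{u'}{1-u_N},\qquad z=\frac{1+u_N}{1-u_N}\le1 .
$$

Then $\|x\|^2-z=(\|u\|^2-1)/(1-u_N)^2$. The closed lower unit hemisphere maps onto the unit ball.

Define $\ell_K^0(u)=u_N$. For $i\le k$ and $v\in[-1,1]$, define

$$
\begin{aligned}
\ell_i^0(u)&=\chi_i(1+u_N)+a_i^Tu'+b_i(1-u_N)=(1-u_N)(\chi_iz+a_i^Tx+b_i),\\
F_v(u)&=\tfrac13\big(u'^TQu'+(1-u_N)q^Tu'-v(1-u_N)^2\big)=\tfrac13(1-u_N)^2(f(x)-v).
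\end{aligned}
$$

We have $|F_v(u)|\le1+\|u\|^2$, so $\|\hat F_v\|\le1$. With $\sigma_K=1$, the system (S$_\sigma$) is solvable exactly when the original problem is feasible and $V_\sigma\le v$.

Put $\epsilon'=1/\lceil34/\epsilon\rceil$. Apply Theorem 2.1 with tolerance $\epsilon'$ and failure probability $\delta\epsilon'/6$ to each $v\in\epsilon'\mathbb Z\cap[-1,1]$. There are at most $3/\epsilon'$ such values, and conditioning on $\sigma_K=1$ at most doubles a probability. The total failure probability is at most $\delta$.

Every output gives an $\epsilon$-feasible $x$ with $f(x)\le v+33\epsilon'$. If the problem is feasible, some $v$ lies in $[V_\sigma,V_\sigma+\epsilon']$. Returning the best output proves the theorem. ∎

### Proof of Lemma 2.3

We first record two facts. For $\rho\in\{-1,1\}^K$, let $C_\rho=\{u:\rho\circ\ell(u)\ge0\}$. Every convex set $E$ satisfies

$$
\#\{\rho:C_\rho\cap E\ne\emptyset\}=\#\{J:A_J\cap E\ne\emptyset\}.\tag{6}
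$$

Indeed, for one affine function $\ell$, as many of the sets $E\cap\{\ell\ge0\}$ and $E\cap\{\ell\le0\}$ are nonempty as of the sets $E$ and $E\cap\{\ell=0\}$. Applying this to each constraint in turn gives (6).

Second, $h$ equals a fixed vector plus $\gamma/2$, and the conditioning event for $\gamma$ has probability at least $3/4$. Hence $c$ prescribed orthonormal coordinates of $h$ lie within $r_1,\dots,r_c$ of prescribed values with probability at most

$$
2\prod_{p=1}^c(2r_p/\theta).\tag{7}
$$

Suppose $u$ violates regularity with $\ell_i(u)=0$. Choose $\rho$ with $u\in C_\rho$, and let $T=\{p:\rho_p=\sigma_p\}$. The value and gradient at $u$ equal those of $\Phi^{w(T)}$. By (2), $|\mu(u)|\le R$, so $\mu(u)$ is within $\eta$ of a point $\mu_0$ in a fixed grid of size $O(R/\eta)$. By (3), $u$ belongs to

$$
E=\{u\in A_{\{i\}}:\|u\|\le2,\ \|(H+\mu_0I)u+h\|\le3\eta\},\qquad
E'=\{u\in E:|\mu(u)-\mu_0|\le\eta\}.
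$$

The pair $(T,\rho)$ determines $\sigma$. So fix $T,i,\mu_0$ and count the $\rho$ for which $C_\rho$ meets $E'$. Since $E$ is convex and lies in $A_{\{i\}}$, (6) bounds their number by

$$
2\cdot\mathbf 1[E'\ne\emptyset]+2\,\#\{J\ni i:|J|\ge2,\ A_J\cap E\ne\emptyset\}.\tag{8}
$$

Put $G=H+\mu_0I$. If $A_J$ meets $E$, then $h$ is within $3\eta$ of $-GA_J$, an affine subspace of codimension at least $|J|$. By (7), this has probability at most $2(6\eta/\theta)^{|J|}$. The second term of (8) therefore has expectation $O(K\eta^2/\theta^2)$.

For the first term, distinguish two cases.

*Case 1: $\|Gv\|\ge\sqrt\eta$ for every unit vector $v$ parallel to $A_{\{i\}}$.* Then $E$ has diameter at most $6\sqrt\eta$. It depends only on $\gamma$ and is nonempty with probability at most $12\eta/\theta$. Given $\gamma$, the identity $t=\|u\|^2-\epsilon^2\mu(u)/2$ shows that $E'\ne\emptyset$ confines $t$ to an interval of length $25\sqrt\eta$. Thus $\Pr[E'\ne\emptyset]\le300\eta^{3/2}/(\theta\epsilon^2)$.

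*Case 2: some such $v$ has $\|Gv\|<\sqrt\eta$.* If $E\ne\emptyset$, then $h$ is within $3\eta$ of $-GA_{\{i\}}$. It is also within $5\sqrt\eta$ of the subset $-G(A_{\{i\}}\cap v^\perp)$, which has codimension at least two. Choose a unit normal to the first set and an orthogonal unit normal to the second. Then (7) gives $\Pr[E\ne\emptyset]\le120\eta^{3/2}/\theta^2$.

In both cases (8) has expectation $O(K\eta^{3/2}/(\theta^2\epsilon^2))$. Sum over $T,i,\mu_0$ and divide by $2^K$. The result is $O(K^2R\sqrt\eta/(\theta^2\epsilon^2))=O(K^2N\sqrt\eta\,\epsilon^{-5})$. ∎

### Proof of Lemma 2.4

*Step 1: the potential.* For $\alpha\in\mathbb R$, let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of

$$
\mathcal A(w,\alpha)=\begin{pmatrix}h_0+\alpha&h^T\\h&H\end{pmatrix}.
$$

This matrix is affine and nondecreasing in $(w,\alpha)$, and it does not involve $t$. Put

$$
U_1=\min\{\nu_1,R\},\qquad U_2=U_1+\min\{\nu_2,R\},\qquad\Lambda_w=U_1+U_2 .
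$$

The function $U_p$ is the sum of the $p$ smallest eigenvalues of $\mathcal A\oplus RI_2$. It is therefore concave and nondecreasing in $(w,\alpha)$.

Primes denote derivatives in $\alpha$. Since $\alpha$ multiplies a rank-one projection, $0\le\Lambda_w'\le2$. Since $\mathcal A(w,0)\succeq-2I$, we also have $-6-2|\alpha|\le\Lambda_w(\alpha)\le3R$.

With $\psi(\alpha)=e^{-|\alpha|/R}$, define

$$
\Psi(w)=\int_{\mathbb R}\psi\,\Big((\Lambda_w')^2+\frac5R\Lambda_w\Big)\,d\alpha .
$$

The preceding bounds give $|\Psi|\le40R$.

Let $\bar w\le w$ and $D=\Lambda_w-\Lambda_{\bar w}\ge0$. Integration by parts gives

$$
\int\psi\big((\Lambda_w')^2-(\Lambda_{\bar w}')^2\big)\,d\alpha
=\int\psi D\,(-d\Lambda_w'-d\Lambda_{\bar w}')-\int\psi'D\,(\Lambda_w'+\Lambda_{\bar w}')\,d\alpha .
$$

By concavity, the measures $-d\Lambda_w'$ and $-d\Lambda_{\bar w}'$ are nonnegative. Also $|\psi'|=\psi/R$. Hence

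$$
\Psi(w)-\Psi(\bar w)\ge\int\psi D\,\Big(-d\Lambda_w'+\frac{d\alpha}R\Big)\ge0.\tag{9}
$$

*Step 2: stable points lie on the two lowest eigenvalue branches.* Let $u$ be stable with $\Phi^w(u)\le1$. Put $\mu=\mu(u)$ and $\alpha=-\mu-h_0-h^Tu$. By (3), $(1,u)$ is an eigenvector of $\mathcal A(w,\alpha)$ with eigenvalue $-\mu$. Consequently,

$$
\alpha=-\mu(1+\|u\|^2)-P^w(u).
$$

By (2), $|\mu|\le4.4/\epsilon<R$ and $|\alpha|<R$.

The Hessian in (3) is a rank-one update of $2(H+\mu I)$, so $\lambda_2(H)\ge-\mu$. The inequality is strict because $H+\mu I$ is nonsingular. Interlacing now gives $-\mu<\nu_3$.

The eigenvalue $-\mu$ is also simple. Otherwise it would have an eigenvector with first coordinate zero, making $H+\mu I$ singular. Thus $-\mu=\nu_i(\alpha)$ for some $i\in\{1,2\}$, and

$$
\nu_i'(\alpha)=\frac1{1+\|u\|^2}>\frac13 .
$$

For $i=1,2$, let $O_i\subseteq(-R,R)$ be the open set on which $\nu_i$ is simple, $\nu_i<R$ and $\nu_i'>1/3$. On $O_i$, write the eigenvector as $(1,u_i(\alpha))$ and put

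$$
t_i(\alpha)=\frac1{\nu_i'(\alpha)}-1+\frac{\epsilon^2}2\nu_i(\alpha).
$$

Every point in the sum equals $u_i(\alpha)$ for some $i$ and $\alpha\in O_i$ with $t_i(\alpha)=t$.

*Step 3: change of variables.* On $O_1$ we have $\nu_1=U_1$, and on $O_2$ we have $\nu_2=U_2-U_1$. Concavity of $U_1,U_2$ gives $|\nu_i''|\,d\alpha\le-d\Lambda_w'$ on $O_i$. Therefore

$$
|t_i'|\,d\alpha\le9\Big(-d\Lambda_w'+\frac{d\alpha}R\Big)\quad\text{on }O_i.\tag{10}
$$

Take $\bar w=w-\frac12w_je_j$. On $O_i$, the left derivative of $\Lambda_w$ in $w_j$ is at least

$$
\frac{\partial\nu_i}{\partial w_j}=\nu_i'\,\ell_j(u_i)^2\ge\tfrac13\ell_j(u_i)^2 .
$$

Concavity in $w_j$ yields $w_j\ell_j(u_i)^2\le6D$. By the one-dimensional area formula, (10) and (9), the integral in the lemma is at most

$$
\sum_{i=1}^2\int_{O_i}6D\,|t_i'|\,d\alpha\le108e\,\big(\Psi(w)-\Psi(\bar w)\big).
$$

Here we used $\psi\ge1/e$ on $(-R,R)$. Finally, $108e<300$. ∎

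### Proof of Lemma 3.1

We use a theorem of Grigoriev and Pasechnik [11]. Given $c$ quadratic polynomials in $N$ variables and a degree-$d$ polynomial in their values, one can compute a finite set meeting every connected component of its real zero set with $(dN)^{O(c)}$ operations.

By (3), $\nabla^2\Phi^w\succeq-\frac L2I$. Likewise, $\Phi+\frac L4\|\cdot\|^2$ is convex. The minimizer $u^+$ of the strongly convex function $\Phi+\frac L2\|\cdot-u\|^2$ satisfies

$$
\Phi(u^+)\le\Phi(u)-\|\nabla\Phi(u^+)\|^2/(2L).
$$

It lies in the ball of radius two by (2). The ellipsoid method [12], at a cost polynomial in $N$, $K$ and $\log(S/(\epsilon\eta))$, finds $v$ with

$$
\Phi(v)\le\Phi(u^+)+\zeta,\qquad\|\nabla\Phi(v)-\nabla\Phi(u^+)\|\le\eta/4 .
$$

If $\Phi(v)\le\Phi(u)-\zeta$, restart from $v$. Otherwise $\|\nabla\Phi(u^+)\|<\eta/4$, so

$$
\|\nabla\Phi(v)\|\le\eta/2,\qquad\Phi(v)\le\Phi(u)+\zeta .
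$$

By regularity, no $\ell_i$ vanishes at $v$. Hence $\Phi=\Phi^w$ near $v$ for a known $w$. Define

$$
M=\Phi^w+\frac{\|\nabla\Phi^w\|^2}{2L},\qquad Z=\{\|\nabla\Phi^w\|\le\eta,\ M\le M(v)\}.
$$

Then $M(v)\le\Phi(u)+9\zeta\le2$. The set $Z$ is compact and semialgebraic, so it has finitely many components, each path connected. Let $Z_0$ be the one containing $v$.

No $\ell_i$ vanishes on $Z_0$, because the first such zero on a path from $v$ would violate regularity. Thus $\Phi=\Phi^w$ near $Z_0$. Let $u^*$ minimize $M$ on $Z_0$.

Suppose first that $\|\nabla\Phi^w(u^*)\|=\eta$. Then some component of $Y=Z\cap\{\|\nabla\Phi^w\|=\eta\}$ lies in $Z_0$. On it,

$$
\Phi=M-32\zeta\le\Phi(u)-\zeta .
$$

After adding one squared slack variable, $Y$ is defined by a constant-degree polynomial in that square and the four quadratics

$$
\|u\|^2,\qquad P^w(u),\qquad\|Hu+h\|^2,\qquad u^T(Hu+h).
$$

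We can therefore sample all its components with polynomially many operations.

Suppose instead that $\|\nabla\Phi^w(u^*)\|<\eta$. Then $u^*$ is an unconstrained local minimizer of $M$. Write $W=\nabla^2\Phi^w(u^*)$. Since $I+W/L\succ0$ and

$$
0=\nabla M(u^*)=(I+W/L)\nabla\Phi^w(u^*),
$$

the gradient of $\Phi^w$ vanishes at $u^*$. Moreover, $\nabla^2M(u^*)=(I+W/L)W\succeq0$ implies $W\succeq0$. Thus $u^*$ is stable for $\Phi$, with value at most $\Phi(u)+\xi$.

The procedure samples $Y$ and restarts if it finds a point of $\Phi$-value at most $\Phi(u)-\zeta$. Otherwise it enumerates the critical points of $\Phi^w$ and returns the best one that is stable for $\Phi$. It reports failure if a required step is impossible. Since $\Phi\ge-2.5$, there are at most $4/\zeta$ restarts. ∎

### Proof of Proposition 1

By the linear-size reductions of [19], Gap-ETH gives constants $d$ and $c>0$ with the following property. The maximum cut size $\mathrm{mc}$ of a $p$-vertex graph with degrees at most $d$ cannot be approximated within $cp$ in time $2^{o(p)}$.

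Let $\Delta$ be the Laplacian of the graph. For $x=(x',x'')\in\mathbb R_+^{2p}$, put

$$
y=x'-x'',\qquad r=\|x'+x''-\mathbf 1/\sqrt p\|,\qquad\tilde f(x)=Mr^2-y^T\Delta y,
$$

where $M$ is a constant. A maximum cut gives a feasible point of value $-4\,\mathrm{mc}/p$.

Conversely, suppose $x\ge0$ and $\|x\|^2\le2$. Then $\|y\|\le\sqrt2$, and $y$ is within distance $r$ of the cube $[-p^{-1/2},p^{-1/2}]^p$. Since $\|\Delta\|\le2d$,

$$
\tilde f(x)\ge-\frac{4\,\mathrm{mc}}p+Mr^2-5dr\ge-\frac{4\,\mathrm{mc}}p-\frac{25d^2}{4M}.
$$

Take $M$ sufficiently large. Removing the constant term and dividing by a constant normalizes $\tilde f$. For a small constant $\epsilon$, an $\epsilon$-optimal solution then approximates $\mathrm{mc}$ within $cp$. ∎

### Proof of Proposition 2

Let $U=(v_1,\dots,v_r)$ be a uniformly random orthonormal frame in $\mathbb R^n$, where $r=\lfloor c'n\rfloor$. For small $c'>0$ and large $n$, concentration on the sphere and a net argument give, with probability at least $0.995$,

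$$
0.6\le\|(\sigma\circ Ua)_+\|\le0.8\quad\text{for every unit }a\in\mathbb R^r.\tag{11}
$$

The initial interval for $v_j^Tx$ has midpoint

$$
m_j=\tfrac12\big(\|(\sigma\circ v_j)_+\|-\|(\sigma\circ v_j)_-\|\big).
$$

This is an odd, 1-Lipschitz function of $v_j$, so $\mathbb Em_j^2=O(1/n)$. Reducing $c'$ if necessary, the vector $m=(m_1,\dots,m_r)$ has norm at most $0.1$ with probability at least $0.995$.

Fix $U$ for which both properties hold for 99% of the orientations, and consider such an orientation. Let $Q=-\sum_{j\le r}d_jv_jv_j^T$, with distinct $d_j\in[0.99,1]$.

The middle expression in (11) is the support function of the image of the feasible set under $U^T$. Thus every feasible point has value at least $-0.64$. Moreover, there is a feasible $\hat x$ with $\|\hat x\|\le1/6$ and $U^T\hat x=m$.

Consider a box containing $\hat x$ in which three of the first $r$ edges have never been bisected. At $\hat x$, each of these edges permits $t_j-y_j^2$ to be as large as $0.36$. Distribute a total of $35/36$ among them, and put $t_j=y_j^2$ elsewhere. This is feasible for the relaxation and has value below $-0.96$. Every incumbent is feasible in this instance, so the box cannot be discarded.

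At the first bisection of any of these $r$ edges, both children contain $\hat x$. At any other bisection, at least one child does. Induction gives at least $2^{r-2}$ leaves. ∎
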